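\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Hk}{\mathcal{H}_k}

\title{A Short Proof of the PAC Guarantee for\\ Latent Variable Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent variable models give reinforcement learning a representation that can be trained variationally and used for optimistic exploration. \citet{ren2023} bound the sample complexity of this method, LV-Rep, under three eigendecay conditions. Their proof uses entropy numbers, concentration of covariance operators and an extremal problem for Fredholm determinants. We give a short, self-contained proof of all three bounds that uses none of these. One constant in the original statement needs correction: the bonus must be clipped at the scale of the value function, and we show that the printed level $2$ can fail. With this correction, we obtain the original bounds for the original algorithm and parameters.
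\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a large state space needs a representation, and the agent usually has to learn it while exploring. Low-rank Markov decision processes (MDPs) are a standard model of this problem \citep{agarwal2020,uehara2022}. \citet{ren2023} observed that a latent variable model of the dynamics supplies a linear factorization, possibly of infinite dimension, that can be trained by variational methods. Their main theorem states that the resulting algorithm, LV-Rep, finds a near-optimal policy in polynomially many episodes when the latent densities lie in a reproducing kernel Hilbert space (RKHS).

The infinite dimension makes their proof long. It compares empirical and population covariance operators through Carl's inequality and coverings of an RKHS ball. It then bounds a Fredholm determinant by solving an optimization problem over measures. Both steps, and the regret calculation after them, treat three eigendecay conditions separately. One may therefore ask:
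\begin{center}
\emph{Does the guarantee have an \textbf{elementary} proof with \textbf{no loss} in the sample complexity?}
\end{center}
We show that it does. Our contributions are as follows.
\begin{itemize}
\item We prove all three bounds from Ville's inequality for scalar supermartingales and the usual elliptical potential argument. The eigendecay enters only in a final calculation (Section~\ref{sec:analysis} and Appendix~\ref{app:main}).
\item We show that the printed theorem, which clips the bonus at $2$, is false for general rewards in $[0,1]$ (Appendix~\ref{app:example}). Our proof allows clipping at twice any bound on the value function and keeps the stated dependence on the horizon.
\item The proof works for every ridge parameter, and a smaller ridge gives better rates (Remark~\ref{rem:ridge}).
\end{itemize}

\section{Preliminaries}

\subsection{Markov Decision Processes}

The MDP has state space $\cS$, finite action space $\cA$, transition density $T^*$, known reward $r\in[0,1]$, discount $\gamma\in(0,1)$ and known initial distribution $d_0$. Write $x=(s,a)$, $A=|\cA|$ and $H=1/(1-\gamma)$. We write $\rho(f)$ for the expectation of $f$ under $\rho$, and $Tf(x)=\int T(s'|x)f(s')\,ds'$. A function of $s$ is also viewed as a function of $x$.

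For a stationary policy $\pi$, a transition $T$ and a bounded reward $g$, let $V^\pi_{T,g}(s)$ be the discounted value and $V^\pi_{T,g}$ its mean under $d_0$. Put $V^*=\sup_\pi V^\pi_{T^*,r}$. The normalized occupancy measure $d^\pi_T$ satisfies
\begin{equation}\label{eq:flow}
V^\pi_{T,g}=H\,d^\pi_T(g),\qquad d^\pi_T(f)=(1-\gamma)\,d_0(f)+\gamma\,d^\pi_T(Tf)
\end{equation}
for bounded $f:\cS\to\mathbb R$. Iterating the Bellman operator shows that, for bounded $u$,
\begin{equation}\label{eq:compare}
u(s)\le \E_{a\sim\pi(\cdot|s)}[g(s,a)+\gamma Tu(s,a)]\ \text{ for all }s
\quad\Longrightarrow\quad d_0(u)\le V^\pi_{T,g}.
\end{equation}

\subsection{Reproducing Kernels}

The latent space $\mathcal Z$ carries Lebesgue or counting measure $\mu$ and a Mercer kernel $k(z,z')=\sum_{j\ge1}\mu_j\psi_j(z)\psi_j(z')$. The $\psi_j$ are orthonormal in $L_2(\mu)$, and the $\mu_j$ are the eigenvalues of the integral operator $T_k$. Directions with $\mu_j=0$ are discarded throughout. The RKHS norm is given by
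\[
\|f\|_{\Hk}^2=\langle f,T_k^{-1}f\rangle=\sum_j\langle f,\psi_j\rangle^2/\mu_j .
\]
For a positive operator $\Sigma$, we write $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$.

\section{Online Exploration with Latent Variable Models}

A model $p\in\cP$ is a pair of conditional densities $p(z|x)$ and $p(s'|z)$. Its transition is $T_p(s'|x)=\int p(z|x)p(s'|z)\,d\mu(z)$.

\paragraph{Variational Learning.} LV-Rep maximizes the evidence lower bound (ELBO) over $p\in\cP$ and over a class $\mathcal Q$ of variational distributions. The ELBO is at most the log-likelihood, with equality at the posterior $p(z|x,s')$. When $\mathcal Q$ contains these posteriors, the fitted model is therefore a maximum likelihood estimate (MLE).

\paragraph{The Algorithm.} Let $\pi_0$ be uniform. Episode $n=1,\dots,N$ of LV-Rep \citep[Algorithm~1]{ren2023} has four steps.
\begin{enumerate}
\item Draw $s_n\sim d^{\pi_{n-1}}_{T^*}$ and take two uniform actions. Record $x_n=(s_n,a_n)$ and the continuation $y_n=(s_n',a_n',\tilde s_n)$.
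\item Fit $\hat p_n$ to all $2n$ recorded transitions by maximizing the ELBO, and set $\hat T_n=T_{\hat p_n}$.
\item With $\hat\Sigma_n=\sum_{i\le n}\hat p_n(\cdot|x_i)\hat p_n(\cdot|x_i)^\top+\lambda T_k^{-1}$, form the bonus
\begin{equation}\label{eq:bonus}
b_n(x)=\min\bigl\{\alpha_n\|\hat p_n(\cdot|x)\|_{\hat\Sigma_n^{-1}},\ 2B\bigr\}.
\end{equation}
\item Choose $\pi_n\in\arg\max_\pi V^\pi_{\hat T_n,r+b_n}$.
\end{enumerate}
The output is the uniform mixture of $\pi_1,\dots,\pi_N$. In \eqref{eq:bonus}, $B\le H$ is any number with $V^\pi_{T^*,r}(s)\le B$ for all $\pi$ and $s$. The choice $B=H$ is always allowed.

\section{Theoretical Analysis}\label{sec:analysis}

We work under the assumptions of \citet{ren2023}.

\begin{assumption}[Realizability]\label{ass:real}
The class $\cP$ is finite and contains a model $p^*$ with $T_{p^*}=T^*$. The class $\mathcal Q$ contains the posterior of every $p\in\cP$.
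\end{assumption}

\begin{assumption}[Normalization]\label{ass:norm}
Every $p\in\cP$ satisfies $\|p(\cdot|x)\|_{\Hk}\le1$ for all $x$, and $\|\int p(s'|\cdot)g(s')\,ds'\|_{\Hk}^2\le C$ whenever $\|g\|_\infty\le1$.
\end{assumption}

\begin{remark}
\citet{ren2023} print the second condition without the square. Their appendix uses $\|f\|_{\Hk}$ for the quadratic form $\langle f,T_k^{-1}f\rangle$, and we follow that meaning. Their choice of $\alpha_n$ requires it (Appendix~\ref{app:example}). Remark~\ref{rem:ridge} obtains the same sample bounds under the other reading.
\end{remark}

\begin{theorem}[PAC Guarantee, Informal]
Under the kernel conditions of Appendix~\ref{app:conditions}, LV-Rep returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ after $\mathrm{poly}(C,A,H,1/\varepsilon,\log(|\cP|/\delta))$ episodes.
\end{theorem}

\begin{remark}
The formal statement is Theorem~\ref{thm:main}. It has the parameters and sample bounds of Theorem~4 of \citet{ren2023}, except that the logarithmic factor for polynomial decay is removed. Their clipping level $2$ is that of \citet{uehara2022}, whose returns lie in $[0,1]$. Under that normalization we may take $B=1$, which gives the printed bonus. Without it, the printed statement is false.
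\end{remark}

\begin{remark}
The proof rests on four observations. First, in Mercer coordinates the $j$th coordinate of every feature is at most $\mu_j$, so Hadamard's inequality bounds every determinant we meet. Second, the MLE is accurate at the observed points and the confidence width of each fixed model decreases with time, so no covariance operators need to be compared. Third, convexity transfers values from the learned model to the true one at a cost quadratic in the Hellinger error. Fourth, a reweighted elliptical potential sums these quadratic errors. The last two prevent the larger clipping level from costing further powers of $H$.
\end{remark}

\section{Related Work}

The scheme of proving almost optimism and then tracking a potential in the true features is due to \citet{uehara2022}. \citet{ren2023} carried it to the RKHS setting, and \citet{gao2025} extended that analysis to RKHS representations with uniform finite-rank approximations.

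The closest techniques are in two recent papers on MDPs of finite rank and finite horizon. \citet{huang2026a} work directly with the empirical Gram matrix. They use a two-step likelihood, a pointwise bound of the propagated model error by the bonus, and a small ridge. Lemmas~\ref{lem:optimism} and~\ref{lem:data} and Remark~\ref{rem:ridge} use the same devices, and we do not claim them as new. Their algorithm truncates the Bellman recursion, whereas LV-Rep does not. \citet{huang2026b} obtain near-optimal rates with a different bonus. They combine a Hellinger inequality for trajectories with an $\ell_1$ summation lemma proved through volumes of zonotopes. Lemmas~\ref{lem:model} and~\ref{lem:sum} play these two roles here, and need only convexity and the ordinary elliptical potential.

Several ingredients are older. Second-order Hellinger bounds are combined with $\ell_1$ eluder arguments \citep{liu2022} by \citet{wang2024}. The weights in Lemma~\ref{lem:sum} resemble online Lewis weights \citep{woodruff2023}. The likelihood argument \citep{zhang2006,agarwal2020} and the elliptical potential \citep{abbasi2011} are standard. The Gaussian averaging in Lemma~\ref{lem:log} is the PAC-Bayesian smoothing method, used for covariance matrices by \citet{oliveira2016}. We prove everything we use from these works.

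\section{Conclusion}

Once its bonus is clipped at the scale of the value function, LV-Rep satisfies all three sample bounds stated by \citet{ren2023}. The proof needs only scalar supermartingales and one potential lemma, and it uses the kernel only through its eigenvalues.

\appendix

\section{Main Proof}\label{app:main}

\subsection{Technical Conditions}\label{app:conditions}

\begin{assumption}[Trace and Eigendecay]\label{ass:kernel}
We have $\sum_{j\ge1}\mu_j=\int k(z,z)\,d\mu\le1$, and one of the following holds:
\begin{itemize}
\item finite spectrum: $\mu_j=0$ for $j>\beta$, with $\beta$ a positive integer;
\item polynomial decay: $\mu_j\le C_0j^{-\beta}$, with $\beta>1$;
\item exponential decay: $\mu_j\le C_1\exp(-C_2j^\beta)$, with $\beta>0$.
\end{itemize}
\end{assumption}

The symbols $C_{\rm poly}$ and $C_{\rm exp}$ denote positive constants that depend only on $(C_0,\beta)$ and on $(C_1,C_2,\beta)$, respectively. Their values may differ between occurrences.

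\subsection{Proof for the Online Setting}

\begin{theorem}[PAC Guarantee, Formal]\label{thm:main}
Suppose Assumptions~\ref{ass:real}--\ref{ass:kernel} hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. Read each logarithm in this statement as $\max\{1,\log(\cdot)\}$. Run LV-Rep with
\[
\lambda=\Theta\bigl(\lambda_0+\log(N|\cP|/\delta)\bigr),\qquad
\alpha_n=\Theta\Bigl(\frac{\gamma}{1-\gamma}\sqrt{A\log(n|\cP|/\delta)+\lambda C}\Bigr),
\]
where the constant in $\alpha_n$ is at least $5$. Put
\[
X=\frac{CA^2\log(|\cP|/\delta)}{(1-\gamma)^4\varepsilon^2}.
\]
Then the output is $\varepsilon$-optimal with probability at least $1-\delta$ in each of the following cases, where the constant in $N$ is sufficiently large:
\begin{itemize}
\item finite spectrum: $\lambda_0=\beta\log N$ and $N=\Theta\bigl(\beta^3X\log^3(\beta^3X)\bigr)$;
\item polynomial decay: $\lambda_0=C_{\rm poly}N^{1/(1+\beta)}$ and $N=\Theta\bigl(C_{\rm poly}X^{(1+\beta)/(\beta-1)}\bigr)$;
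\item exponential decay: $\lambda_0=C_{\rm exp}(\log N)^{1/\beta}$ and $N=\Theta\bigl(C_{\rm exp}X(\log X)^{(3+2\beta)/\beta}\bigr)$.
\end{itemize}
The same holds for every larger $N$.
\end{theorem}

\paragraph{Notation.} For $p\in\cP$ and $g:\cS\to[0,1]$, define vectors in $\ell^2$ by
\[
\phi_p(x)_j=\mu_j^{1/2}\langle p(\cdot|x),\psi_j\rangle,\qquad
\theta_p(g)_j=\mu_j^{-1/2}\Bigl\langle\int p(s'|\cdot)g(s')\,ds',\ \psi_j\Bigr\rangle .
\]
Assumption~\ref{ass:norm} gives
\begin{equation}\label{eq:linear}
T_pg(x)=\langle\phi_p(x),\theta_p(g)\rangle,\qquad |\phi_p(x)_j|\le\mu_j,\qquad \|\theta_p(g)\|^2\le C .
\end{equation}
In particular $\|\phi_p(x)\|\le1$, and taking $g=1$ shows that $C\ge1$. Set $\mu_0=1$ and
\[
\Gamma(t)=1+\sum_{j\ge0}\log(1+t\mu_j^2),\qquad L=\log(3|\cP|/\delta).
\]
The lemmas below hold for any deterministic $\lambda>0$, $\alpha_n$ and $\kappa$ such that
\begin{equation}\label{eq:tuning}
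2\gamma B\sqrt{\lambda C+2AL}\le\alpha_n\le2H\kappa\quad(n\le N),\qquad \kappa^2\ge\lambda C+2AL .
\end{equation}
For each model, define its Gram operator, its width and its Hellinger error by
\begin{gather*}
\Sigma_n^p=\lambda I+\sum_{i\le n}\phi_p(x_i)\phi_p(x_i)^\top,\qquad
w_n^p(x)=\min\bigl\{1,\kappa\|\phi_p(x)\|_{(\Sigma_n^p)^{-1}}\bigr\},\\
h_p(x)^2=\tfrac12\int\bigl(\sqrt{T_p(s'|x)}-\sqrt{T^*(s'|x)}\bigr)^2ds'\in[0,1].
\end{gather*}
For $p=\hat p_n$, put $w_n(s)=\max_aw_n^p(s,a)$ and $e_n(s)=\max_ah_p(s,a)$. In the basis $(\psi_j)$ we have $\hat\Sigma_n^{-1}=T_k^{1/2}(\Sigma_n^p)^{-1}T_k^{1/2}$. The norm in \eqref{eq:bonus} is thus $\|\phi_p(x)\|_{(\Sigma_n^p)^{-1}}$, and $b_n\le2Hw_n$.

Finally, let $\rho_n=d^{\pi_n}_{T^*}$ and $W=5A\kappa^2\Gamma(N/\lambda)$. Lemma~\ref{lem:data} shows that, with probability at least $1-\delta$, for all $n\le N$,
\begin{equation}\label{eq:good}
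\sum_{i\le n}\hat T_n(e_n^2)(x_i)\le2AL,\qquad
\sum_{i<n}\rho_i(e_n^2)\le4AL,\qquad
\sum_{i<n}\rho_i(w_n^2)\le W .
\end{equation}
The four lemmas of this subsection are deterministic.

\begin{lemma}[Change of Model]\label{lem:model}
For $g:\cS\times\cA\to[0,1]$ and $t\in(0,1]$,
\[
V^{\pi_n}_{\hat T_n,g}\le H\rho_n(g+tg^2)+24H^2\rho_n(e_n^2)/t .
\]
\end{lemma}

\begin{proof}
Let $v(s)=V^{\pi_n}_{\hat T_n,g}(s)/H\in[0,1]$ and $F(z)=z+tz^2$. Fix $x$, and write $m=\hat T_nv(x)$, $\sigma^2=T^*[(v-m)^2](x)$ and $h=h_{\hat p_n}(x)$. Integrate $v-m$ against the identity
\[
\hat T_n-T^*=2\sqrt{T^*}\bigl(\sqrt{\hat T_n}-\sqrt{T^*}\bigr)+\bigl(\sqrt{\hat T_n}-\sqrt{T^*}\bigr)^2 .
\]
Cauchy--Schwarz gives $|m-T^*v(x)|\le2\sqrt2\,h\sigma+2h^2$. Since $F$ is quadratic and $1\le F'(m)\le3$,
\[
F(m)-T^*[F(v)](x)=F'(m)\bigl(m-T^*v(x)\bigr)-t\sigma^2\le6\sqrt2\,h\sigma+6h^2-t\sigma^2\le24h^2/t .
\]
The Bellman equation reads $v=\E_{a\sim\pi_n}[(1-\gamma)g+\gamma\hat T_nv]$. By convexity of $F$ and the last display,
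\[
F(v)\le\E_{a\sim\pi_n}\bigl[(1-\gamma)F(g)+24e_n^2/t+\gamma T^*[F(v)]\bigr].
\]
Apply \eqref{eq:compare} to $u=HF(v)\ge Hv$, with transition $T^*$ and reward $F(g)+24He_n^2/t$.
\end{proof}

\begin{lemma}[Summation]\label{lem:sum}
Let $K\ge1$ and $\tau>0$. If $g_1,\dots,g_N:\cS\to[0,1]$ satisfy $\sum_{i<n}\rho_i(g_n)\le K$ for every $n$, then
\[
\sum_{n=1}^N\rho_n(g_n)\le N\tau+4K\,\Gamma\bigl(NC/(K\tau)\bigr).
\]
\end{lemma}

\begin{proof}
Add a coordinate with index $0$, and put
\[
v_i=\bigl(1,\ \rho_i(\phi_{p^*})\bigr),\qquad \theta_n=\bigl((1-\gamma)d_0(g_n),\ \gamma\theta_{p^*}(g_n)\bigr).
\]
By \eqref{eq:flow} and \eqref{eq:linear}, $\rho_i(g_n)=\langle v_i,\theta_n\rangle$, $|v_{ij}|\le\mu_j$ and $\|\theta_n\|^2\le C$. Define
\[
c_i=\max\Bigl\{\tau,\max_{i\le n\le N}\rho_i(g_n)\Bigr\},\qquad u_i=\frac{v_i}{\sqrt{c_i}},\qquad \Lambda_i=\frac KC I+\sum_{l=1}^iu_lu_l^\top .
\]
For $l<i\le n$ we have $\rho_l(g_n)\le c_l$, so
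\[
\|\theta_n\|^2_{\Lambda_{i-1}}\le K+\sum_{l=1}^{i-1}\rho_l(g_n)^2/c_l\le2K .
\]
If $c_i>\tau$, then $c_i=\rho_i(g_n)\le1$ for some $n\ge i$, and hence $c_i=\langle u_i,\theta_n\rangle^2\le2K\|u_i\|^2_{\Lambda_{i-1}^{-1}}$. In all cases,
\[
\rho_i(g_i)\le c_i\le\tau+2K\min\bigl\{1,\|u_i\|^2_{\Lambda_{i-1}^{-1}}\bigr\}.
\]
Sum over $i$ and apply Lemma~\ref{lem:potential} with ridge $K/C$.
\end{proof}

\begin{lemma}[Almost Optimism]\label{lem:optimism}
If \eqref{eq:good} holds, then $V^*\le V^{\pi_n}_{\hat T_n,r+b_n}+2H^2\rho_n(e_n)$ for all $n\le N$.
\end{lemma}

\begin{proof}
Let $p=\hat p_n$. By \eqref{eq:linear}, Jensen's inequality and \eqref{eq:good},
\[
\|\theta_p(e_n)\|^2_{\Sigma_n^p}\le\lambda C+\sum_{i\le n}\bigl(\hat T_ne_n(x_i)\bigr)^2\le\lambda C+2AL .
\]
Cauchy--Schwarz, \eqref{eq:tuning} and the bound $\hat T_ne_n\le1$ now give $2\gamma B\,\hat T_ne_n\le b_n$ everywhere.

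Fix a policy $\pi$ and let $V(s)=V^\pi_{T^*,r}(s)\in[0,B]$. By Cauchy--Schwarz, the total variation distance between $T^*(\cdot|x)$ and $\hat T_n(\cdot|x)$ is at most $\sqrt2\,h_p(x)$. Thus $T^*V\le\hat T_nV+2Be_n$, and $u=V-2Be_n$ satisfies
\[
u\le\E_{a\sim\pi}[r+\gamma\hat T_nV]=\E_{a\sim\pi}[r+2\gamma B\,\hat T_ne_n+\gamma\hat T_nu]\le\E_{a\sim\pi}[r+b_n+\gamma\hat T_nu].
\]
By \eqref{eq:compare} and the choice of $\pi_n$, we get $V^\pi_{T^*,r}\le V^{\pi_n}_{\hat T_n,r+b_n}+2B\,d_0(e_n)$. To finish, use $B\le H$ and $d_0(e_n)\le H\rho_n(e_n)$, which follows from \eqref{eq:flow}.
\end{proof}

\begin{lemma}[Regret]\label{lem:regret}
Suppose \eqref{eq:good} holds with some $W\ge\kappa^2$, and let $0<\eta\le1/H$. Then, up to an absolute constant,
\[
\sum_{n=1}^N\bigl(V^*-V^{\pi_n}_{T^*,r}\bigr)\lesssim H^2\Bigl(N\eta+\frac{W\,\Gamma(N/\lambda)+AL\,\Gamma(NC/\eta^2)}{\eta}\Bigr).
\]
\end{lemma}

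\begin{proof}
Apply Lemma~\ref{lem:model} with $(g,t)=(r,H\eta)$ and with $(g,t)=(w_n,1)$. Since $b_n\le2Hw_n$,
\[
V^{\pi_n}_{\hat T_n,r}\le V^{\pi_n}_{T^*,r}+H^2\eta+24H\rho_n(e_n^2)/\eta,\qquad
V^{\pi_n}_{\hat T_n,b_n}\le4H^2\rho_n(w_n)+48H^3\rho_n(e_n^2).
\]
Insert these in Lemma~\ref{lem:optimism}, and use $2e_n\le\eta+e_n^2/\eta$ and $1\le H\le1/\eta$:
\begin{equation}\label{eq:round}
V^*-V^{\pi_n}_{T^*,r}\le H^2\bigl(2\eta+4\rho_n(w_n)+73\rho_n(e_n^2)/\eta\bigr).
\end{equation}
Lemma~\ref{lem:sum} with $g_n=e_n^2$, $K=4AL$ and $\tau=\eta^2$ gives
\[
\sum_n\rho_n(e_n^2)\le N\eta^2+16AL\,\Gamma(NC/\eta^2).
\]
Next take $g_n=w_n\mathbf 1\{w_n>\eta\}\le w_n^2/\eta$, $K=W/\eta$ and $\tau=\eta$. Since $w_n\le\eta+g_n$ and $W\ge\lambda C$,
\[
\sum_n\rho_n(w_n)\le2N\eta+4W\,\Gamma(N/\lambda)/\eta .
\]
Summing \eqref{eq:round} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
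We may assume $\varepsilon<H$. Take $\eta=c\varepsilon/H^2$ with a small absolute constant $c$. By Lemma~\ref{lem:regret}, the output is $\varepsilon$-optimal on the event \eqref{eq:good} as soon as
\begin{equation}\label{eq:master}
N\eta^2\ge W\,\Gamma(N/\lambda)+AL\,\Gamma(NC/\eta^2).
\end{equation}
The parameters of the theorem satisfy \eqref{eq:tuning} with some $\kappa^2\lesssim AC\lambda$. They also satisfy $\lambda\gtrsim1$, $\lambda/L\lesssim\lambda_0+\log N$ and $N\ge C/\eta^2$. So \eqref{eq:master} holds when $N$ is at least a large multiple of $XR$, where
\[
R=\frac{W}{A^2CL}\,\Gamma(N/\lambda)+\Gamma(N^2)\lesssim(\lambda_0+\log N)\,\Gamma(N/\lambda)^2+\Gamma(N^2).
\]
It remains to estimate $\Gamma(t)$ for $t\ge2$. In the last two cases, $\lesssim$ hides $C_{\rm poly}$ or $C_{\rm exp}$.
\begin{itemize}
\item Finite spectrum. Here $\Gamma(t)\lesssim\beta\log t$, so $R\lesssim\beta^3\log^3N$.
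\item Polynomial decay. Comparison with $\int_0^\infty\log(1+tC_0^2z^{-2\beta})\,dz$ gives $\Gamma(t)\lesssim t^{1/(2\beta)}$. Since $N/\lambda\lesssim N^{\beta/(1+\beta)}$, we get $R\lesssim N^{2/(1+\beta)}+N^{1/\beta}\lesssim N^{2/(1+\beta)}$.
\item Exponential decay. Only $O((\log t)^{1/\beta})$ indices have $t\mu_j>1$, and over the others $\sum t\mu_j^2\le\sum\mu_j\le1$. Hence
\[
\Gamma(t)\lesssim(\log t)^{1+1/\beta},\qquad D(t):=1+\sum_{j\ge1}\min\{1,t\mu_j^2\}\lesssim(\log t)^{1/\beta}.
\]
For $\beta\le1$ this gives $R\lesssim(\log N)^{2+3/\beta}$. For $\beta>1$ it gives the slightly larger exponent $3+2/\beta$, so we use the value of $W$ in Lemma~\ref{lem:log} instead. That value is $\lesssim A^2CL(\log N)^{1+1/\beta}$, and then $R\lesssim(\log N)^{2+2/\beta}$.
\end{itemize}
In each case the stated $N$, and every larger $N$, is at least the required multiple of $XR$.
\end{proof}

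\begin{remark}[A Smaller Ridge]\label{rem:ridge}
The choice $\lambda=1/C$, $\kappa^2=3AL$, $\alpha_n=2H\kappa$ also satisfies \eqref{eq:tuning}. Let $Y=X/C$, which does not involve $C$. Then \eqref{eq:master} holds when $N$ is at least a large multiple of $Y(\Gamma(NC)^2+\Gamma(N^2C))$. The three sample bounds become, up to constants,
\[
\beta^2Y\log^2(\beta YC),\qquad C_{\rm poly}\,Y^{\beta/(\beta-1)}C^{1/(\beta-1)},\qquad C_{\rm exp}\,Y\log^{2+2/\beta}(YC).
\]
These stay within the bounds of Theorem~\ref{thm:main} even after $C$ is replaced by $C^2$ in this display. So those bounds are also attained when $C$ bounds the unsquared norm in Assumption~\ref{ass:norm}.
\end{remark}

\section{Auxiliary Lemmas}

We use Ville's inequality: with probability at least $1-\exp(-L)$, a nonnegative supermartingale that starts at $1$ never exceeds $\exp(L)$.

\begin{lemma}[MLE Error and Widths]\label{lem:data}
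With probability at least $1-\delta$, the inequalities \eqref{eq:good} hold for all $n\le N$, with $W=5A\kappa^2\Gamma(N/\lambda)$.
\end{lemma}

\begin{proof}
We apply Ville's inequality three times for each $p\in\cP$. The total failure probability is at most $3|\cP|\exp(-L)=\delta$.

\emph{The likelihood.} Under $p$, the continuation $y=(s',a',\tilde s)$ of $x$ has density $Q_p(y|x)=A^{-1}T_p(s'|x)T_p(\tilde s|s',a')$. Put
\[
\Delta_p(x)=1-\int\sqrt{Q_p(y|x)Q_{p^*}(y|x)}\,dy
=h_p(x)^2+\frac1A\sum_{a'}\int\sqrt{T_p(s'|x)T^*(s'|x)}\;h_p(s',a')^2\,ds' .
\]
Given the past and $x_i$, the $i$th factor of
\[
\prod_{i\le n}\exp\bigl(\Delta_p(x_i)\bigr)\sqrt{Q_p(y_i|x_i)/Q_{p^*}(y_i|x_i)}
\]
has mean $(1-\Delta_p(x_i))\exp(\Delta_p(x_i))\le1$. So this product is a supermartingale. At $p=\hat p_n$ the product of likelihood ratios is at least $1$, and Ville's inequality gives
\begin{equation}\label{eq:mle}
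\sum_{i\le n}h_{\hat p_n}(x_i)^2\le\sum_{i\le n}\Delta_{\hat p_n}(x_i)\le L .
\end{equation}
For this $p$, integrate $e_n^2\le\min\{1,\sum_{a'}h_p(\cdot,a')^2\}$ against $T_p\le2\sqrt{T_pT^*}+(\sqrt{T_p}-\sqrt{T^*})^2$. This gives $\hat T_n(e_n^2)\le2A\Delta_p$, and hence the first inequality of \eqref{eq:good}.

\emph{From samples to expectations.} Let $\nu_i$ be the law of $x_i$ given the first $i-1$ episodes. Let $f_i:\cS\times\cA\to[0,1]$ be determined by those episodes. Since $\exp(-z)\le1-z/2$ on $[0,1]$, the process
\begin{equation}\label{eq:super}
\exp\sum_{i\le n}\bigl(\tfrac12\nu_i(f_i)-f_i(x_i)\bigr)
\end{equation}
is a supermartingale. The action $a_i$ is uniform, so Ville's inequality gives, for all $n$,
\begin{equation}\label{eq:chernoff}
\sum_{i\le n}\rho_{i-1}\bigl(\max_af_i(\cdot,a)\bigr)\le A\sum_{i\le n}\nu_i(f_i)\le2A\Bigl(\sum_{i\le n}f_i(x_i)+L\Bigr).
\end{equation}
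Take $f_i=h_p^2$ for each fixed $p$, and then set $p=\hat p_n$. With \eqref{eq:mle}, this is the second inequality of \eqref{eq:good}.

\emph{The widths.} Take $f_i=(w^p_{i-1})^2$ for each fixed $p$. Since $\kappa\ge1$, Lemma~\ref{lem:potential} gives $\sum_{i\le n}f_i(x_i)\le2\kappa^2\Gamma(N/\lambda)$. Since $\Sigma_i^p$ increases with $i$, we have $(w_n^p)^2\le f_i$ for $i\le n$. At $p=\hat p_n$, \eqref{eq:chernoff} therefore yields
\[
\sum_{i<n}\rho_i(w_n^2)\le2A\bigl(2\kappa^2\Gamma(N/\lambda)+L\bigr)\le5A\kappa^2\Gamma(N/\lambda).\qedhere
\]
\end{proof}

\begin{lemma}[Elliptical Potential]\label{lem:potential}
Let $\lambda,\tau>0$, and let $u_1,\dots,u_n\in\ell^2$ satisfy $u_{ij}^2\le\mu_j^2/\tau$. With $\Lambda_i=\lambda I+\sum_{l\le i}u_lu_l^\top$,
\[
\sum_{i\le n}\min\bigl\{1,\|u_i\|^2_{\Lambda_{i-1}^{-1}}\bigr\}\le2\log\det(\Lambda_n/\lambda)\le2\,\Gamma\bigl(n/(\lambda\tau)\bigr),
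\]
where the determinant is taken on the span of the $u_i$.
\end{lemma}

\begin{proof}
The first two expressions are continuous functions of the inner products $\langle u_i,u_l\rangle$. By truncation, we may thus assume there are finitely many coordinates. The first inequality follows from $\min\{1,z\}\le2\log(1+z)$ and $\det\Lambda_i=(1+\|u_i\|^2_{\Lambda_{i-1}^{-1}})\det\Lambda_{i-1}$. For the second, Hadamard's inequality bounds the determinant of a positive definite matrix by the product of its diagonal entries. The $j$th diagonal entry of $\Lambda_n/\lambda$ is at most $1+n\mu_j^2/(\lambda\tau)$.
\end{proof}

The last lemma is used only to save one logarithm under exponential decay with $\beta>1$. It is not needed for the parameters of Remark~\ref{rem:ridge}.

\begin{lemma}[Saving a Logarithm]\label{lem:log}
Lemma~\ref{lem:data} also holds with $W=5A\bigl(\kappa^2D(N/\lambda)+\Gamma(N/\lambda)\bigr)$.
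\end{lemma}

\begin{proof}
We change only the third use of Ville's inequality. Fix $p$, drop it from the notation, and write $\Gamma=\Gamma(N/\lambda)$. Let $G$ be the law of a sequence $\xi$ of independent $\mathcal N(0,\kappa^2/\lambda)$ variables. Almost surely $\sum_j\mu_j|\xi_j|<\infty$, so $f_\xi(x)=\sin^2\langle\xi,\phi(x)\rangle$ is defined for all $x$. Let $M_n(\xi)$ be the process \eqref{eq:super} with every $f_i=f_\xi$. Its $G$-average is a supermartingale. With probability at least $1-\exp(-L)$, therefore, $\int M_n\,dG\le\exp(L)$ for all $n$.

Define
\[
dG_n=\det(\Sigma_n/\lambda)^{1/2}\exp\Bigl(-\frac1{2\kappa^2}\sum_{i\le n}\langle\xi,\phi(x_i)\rangle^2\Bigr)dG .
\]
Multiply the Gaussian densities on the finite-dimensional span of $\phi(x),\phi(x_1),\dots,\phi(x_n)$. This shows that $G_n$ is a probability measure under which $\langle\xi,\phi(x)\rangle$ is centered Gaussian with variance $q(x)=\kappa^2\|\phi(x)\|^2_{\Sigma_n^{-1}}$. Thus $\bar f=\int f_\xi\,dG_n=(1-\exp(-2q))/2$ satisfies $\frac25\min\{1,q\}\le\bar f\le q$.

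Lemma~\ref{lem:potential} gives $G_n\le\exp(\Gamma/2)\,G$. By Jensen's inequality, $\int\log M_n\,dG_n\le L+\Gamma/2$, and so
\[
\frac15\sum_{i\le n}\nu_i\bigl(\min\{1,q\}\bigr)\le\sum_{i\le n}q(x_i)+L+\Gamma/2=\kappa^2\operatorname{tr}(I-\lambda\Sigma_n^{-1})+L+\Gamma/2 .
\]
The operator $I-\lambda\Sigma_n^{-1}$ is dominated by both $I$ and $\Sigma_n/\lambda-I$. Its $j$th diagonal entry is therefore at most $\min\{1,N\mu_j^2/\lambda\}$, and its trace is at most $D(N/\lambda)-1$. Now set $p=\hat p_n$, and use $\min\{1,q\}=(w_n^p)^2$, $L\le\kappa^2$ and the first inequality of \eqref{eq:chernoff}.
\end{proof}

\section{A Counterexample for the Clipping Level 2}\label{app:example}

We give an instance that satisfies all three assumptions and has the following property. If the bonus is clipped at $2$, then for every $N$, $\lambda>0$ and $\alpha_n\ge0$, with probability more than $1/10$, each of $\pi_1,\dots,\pi_N$ is more than $4$ from optimal.

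\paragraph{The MDP.} Let $\gamma=0.95$, $\cS=\{0,1,2,+,-\}$ and $\cA=\{1,2,3,4\}$. The initial state is $0$. There, action $1$ stays, action $2$ moves to state $1$, and actions $3$ and $4$ move to $-$. Elsewhere the action has no effect. State $1$ moves to $2$, and $-$ is absorbing. The reward is $1/2$ at $(0,1)$, is $1$ at $+$, and is $0$ otherwise.

The class has two models. In the true one, state $2$ moves to $+$, and $+$ stays with probability $0.99$ and otherwise moves to $-$. In the false one, state $2$ moves to $-$ and $+$ is absorbing. Staying at $0$ has value $10$, while $V^*\ge\gamma^3/(1-0.99\gamma)>14$.

\paragraph{The Representation.} Let $\mathcal Z$ consist of five disjoint closed intervals $I_s$ of length $M\ge5$. Let $k(z,z')=M^{-2}$ when $z,z'$ lie in the same interval, and $0$ otherwise. For $z\in I_s$, put $p(z|x)=T_p(s|x)/M$ and $p(s'|z)=\mathbf 1\{s'=s\}$. Let $\mathcal Q$ contain the posteriors. The kernel has five eigenvalues $1/M$, and the assumptions hold with $C=5M^2$.

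The false model is deterministic. Under it, a pair with successor $s$ has bonus
\[
\min\bigl\{\alpha_n(\lambda M^2+m_s)^{-1/2},\ 2\bigr\},
\]
where $m_s$ counts the pairs among $x_1,\dots,x_n$ with successor $s$.

\paragraph{The Failure.} Consider two independent events. The first is $s_1=s_1'=\tilde s_1=+$. Its probability is
\[
\frac{\gamma^3}{4-\gamma}\cdot\frac{1-\gamma}{1-0.99\gamma}\cdot0.99^2>\frac15 .
\]
The second is that, in every initial segment of $a_2,a_3,\dots$, actions $3$ and $4$ together occur at least as often as action $1$. By the gambler's ruin formula, its probability is $1/2$.

On both events, we show by induction that every $\pi_n$ stays at $0$. Suppose $\pi_1,\dots,\pi_{n-1}$ do. Then episodes $2,\dots,n$ record only transitions out of $0$, $1$ and $-$, where the two models agree. The first episode makes the false model the unique MLE. Since $m_-\ge m_0$, the bonus at $-$ is at most $b:=b_n(0,1)$. In the false model with bonus, staying at $0$ is worth $10+20b$. Leaving reaches $-$ within three steps, each with reward $0$ and bonus at most $2$, so it is worth at most $6+20b$. Hence $\pi_n$ stays at $0$, as claimed.

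The same instance shows why $C$ must bound the squared norm in the formula for $\alpha_n$. With the unsquared bound $\sqrt5M$ in its place, $\alpha_n^2=O(\lambda M)$ and the unclipped bonus is $O(M^{-1/2})$. For large $M$ this is below $2$, and the failure occurs whatever the clipping level.

\end{document}
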